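\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}

\title{A Criterion for Strong Approximation by Unimodal Random Walks, with Applications to Tempered Stable Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thrm}{Theorem}
\newtheorem{prop}[thrm]{Proposition}
\newtheorem{defn}[thrm]{Definition}
\newtheorem{cor}[thrm]{Corollary}
\newtheorem{lemma}[thrm]{Lemma}
\newtheorem{remark}[thrm]{Remark}
\newcommand{\rd}{\mathrm d}
\newcommand{\rE}{\mathrm E}
\newcommand{\cE}{\mathcal E}

\begin{document}
\maketitle

\begin{abstract}
We determine how closely the first $n$ partial sums from an arbitrary distribution on the line can be coupled with those from a unimodal distribution, up to a factor of order $\log^5n$ and a change in the probability of the exceptional event. The answer consists of two conditions on a single step, and no moments are assumed. We apply it to nonnegative summands with tail $x^{-\alpha}(\mathrm{const}+O(1/x))$, $0<\alpha<1$, tempered at a large level $\ell$ by a nonincreasing function that is Lipschitz near zero. Up to logarithms, the best pathwise error of the tempered stable approximation is $n^{(1-\alpha)/(3\alpha)}$ for $n$ up to a small multiple of $\ell^{2\alpha}$. For truncation this range is sharp. For exponential tempering, shifted Tweedie and Poisson-Tweedie processes fitted by two moments have error $(n\wedge\ell^{3\alpha})^{(1-\alpha)/(3\alpha)}$, up to logarithms, for all large $n$.
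\end{abstract}

\section{Introduction}

Many positive quantities follow a power law over a long range and then fall off more quickly. Sums of such quantities are often modeled by tempered stable distributions, which go back to Tweedie (1984) \cite{Tweedie} and were given a general theory by Rosi\'nski (2007) \cite{Rosinski}. A reason for using them was supplied by Grabchak (2018) \cite{Grabchak}. He showed that, when a distribution with tail index $\alpha\in(0,1)$ is tempered at a level $\ell$ and roughly $\ell^\alpha$ independent copies are added, the rescaled sum has a positive tempered stable (PTS) limit. For counts, the thinned sum has a discrete tempered stable (DTS) limit. Related weak limits appear in \cite{CM} and \cite{CS}. In applications, however, $\ell$ is fixed, and one L\'evy process is used for all of the partial sums, both before and long after time $\ell^\alpha$. One would like to know how closely such a process can follow the sums, and for how long.

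This is a question of strong approximation. When the approximating process is Brownian motion, it was answered by Koml\'os, Major, and Tusn\'ady \cite{KMT} and Major \cite{Major}. The error after $n$ steps is $O(\log n)$ under an exponential moment and $o(n^{1/p})$ under a $p$th moment with $p>2$, see \cite{Zaitsev} for a survey. For stable processes, upper bounds were given in \cite{Stout} and \cite{BDDP}, and more recently, in a Wasserstein distance, in \cite{CDH}. Upper and lower Wasserstein bounds, which often match, were obtained in \cite{GKM} for L\'evy processes that are approximately stable at small times. These results approximate by a self-similar process. A tempered stable process is not self-similar, and we need bounds that are uniform in $\ell$.

In this paper we solve the strong approximation problem, up to logarithms, for any two random walks on the line of which one has a unimodal step distribution. This covers Gaussian and stable steps, and all PTS steps with a nonincreasing tempering function. Theorem \ref{thrm: main} says that there are just two obstructions to a good coupling. One is a Hellinger distance between the steps, computed after small displacements are allowed. The other is a weighted distance between their characteristic functions. The constants are absolute, and the upper and lower bounds differ by a factor of order $\log^5n$ and by a change in the exceptional probability. We are not aware of an earlier two-sided result for a general approximating walk. One consequence is that, when the steps have equal means and equal finite variances, the Koml\'os-Major-Tusn\'ady rates hold, up to logarithms, under moment conditions on the \emph{difference} of the steps alone. We then evaluate the criterion for the tempered sums of \cite{Grabchak}, under a second order condition on the tail and regularity conditions on the tempering function. This gives the exact exponent of the pathwise error and reveals two further time scales, $\ell^{2\alpha}$ and $\ell^{3\alpha}$.

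The proof borrows the dyadic blocks of \cite{KMT}, but uses neither conditional quantile transforms nor local limit theorems. We differentiate along a mixture of step distributions and estimate the derivative through integration by parts. The coefficients that arise are relatives of the Stein coefficients that Chatterjee \cite{Chatterjee} used for Gaussian embeddings. The lower bound adapts the argument of Le Cam and Birg\'e for testing between convex sets of distributions, see \cite{LeCam}. Characteristic functions were previously used for pathwise lower bounds in \cite{GKM}.

We use the following notation. For a distribution $F$ on $\mathbb R$, its characteristic function is $\varphi_F$, its tail is $\bar F(x)=F((x,\infty))$, and $X\sim F$ means that $X$ has distribution $F$. The Hellinger distance is given by $H(F,G)^2=\int(\sqrt{\rd F}-\sqrt{\rd G})^2$. Recall that $H(F,G)^2\le\int|\rd F-\rd G|\le2H(F,G)$ and $H(F^{\otimes n},G^{\otimes n})^2\le nH(F,G)^2$. We set $\mathbb R_+=[0,\infty)$ and $\rE[X;B]=\rE[X1_B]$. The letters $c$ and $C$ denote positive constants, which may change from line to line.

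\section{Tempered Stable Distributions and Tempered Heavy Tails}

We begin with the models of \cite{Grabchak}, in which we allow a drift of either sign. Throughout, $\alpha\in(0,1)$, and a tempering function is a nonincreasing, right-continuous function $q:\mathbb R_+\to[0,1]$ with $q(0)=1$. Monotonicity is not required in \cite{Grabchak}.

\begin{defn}
For $\eta>0$ and $b\in\mathbb R$, we denote by $PTS_\alpha(q,\eta,b)$ the distribution with characteristic function
$$
\exp\left\{ibt-\eta\int_0^\infty\left(1-e^{itx}\right)q(x)x^{-1-\alpha}\rd x\right\}.
$$
If $Y\sim PTS_\alpha(q,\eta,0)$ and $\{N_t\}$ is an independent Poisson process with rate $1$, we denote the distribution of $N_Y+b$ by $DTS_\alpha(q,\eta,b)$.
\end{defn}

For $\ell>0$ put $q_\ell(x)=q(x/\ell)$. The version of a distribution $\mu$ on $\mathbb R_+$ tempered at level $\ell$ is
$$
\mu_\ell(\rd x)=c_\ell q_\ell(x)\mu(\rd x),
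$$
where $c_\ell$ makes the total mass one.\\

\noindent\textbf{Examples.} \textbf{1.} The choice $q(x)=e^{-x}$ is exponential tempering. Up to the shift $b$, the PTS and DTS distributions are then the Tweedie and Poisson-Tweedie distributions.
\textbf{2.} The choice $q=1_{[0,1)}$ is truncation. Here $\mu_\ell$ is $\mu$ conditioned on $[0,\ell)$.\\

A distribution is unimodal with mode $0$ if, apart from a possible atom at $0$, it has a density that is nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$. By Khintchine's theorem (Section V.9 of \cite{Feller}), it is then the distribution of $\sigma V$, where $V$ is uniform on $(0,1)$ and $\sigma$ is an independent random variable. A distribution is unimodal if one of its translates is of this form. Since $q(x)x^{-\alpha}$ is nonincreasing, our PTS distributions are self-decomposable (Corollary 15.11 in \cite{Sato}). Hence they are unimodal by Yamazato's theorem \cite{Yamazato}.

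\section{Distances Between Walks and Between Steps}

The quantity that we wish to estimate is the following.

\begin{defn}
Let $F$ and $G$ be distributions on $\mathbb R$ and let $\delta>0$. The coupling error $\cE_n^\delta(F,G)$ is the infimum of all $u>0$ for which one can construct, on one probability space, random walks $\{S_k\}$ and $\{T_k\}$, started at $0$ and with step distributions $F$ and $G$, such that
$$
P\left(\max_{k\le n}|S_k-T_k|>u\right)\le\delta.
$$
\end{defn}

When $G$ is infinitely divisible, $\{T_k\}$ is a L\'evy process observed at integer times. Gluing couplings gives $\cE_n^{\delta+\delta'}(F,G)\le\cE_n^{\delta}(F,Q)+\cE_n^{\delta'}(Q,G)$.

We call $F$ and $G$ \emph{$r$-close} if there are $X\sim F$ and $Y\sim G$ with $|X-Y|\le r$. The quantile coupling shows that two distributions on $\mathbb R_+$ are $(r+x_0)$-close whenever
\begin{equation}\label{eq: close}
\bar G(x+r)\le\bar F(x)\le\bar G(x-r)\quad\mbox{for all }x\ge x_0.
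\end{equation}

\begin{defn}
For $r>0$, let $H_r(F,G)$ be the infimum of $H(F,Q)$ over all distributions $Q$ that are $r$-close to $G$.
\end{defn}

If $Q$ and $G$ are $r$-close, then each is the image of the other under a Markov kernel that moves no point by more than $r$. Since kernels contract the Hellinger distance, $H_r$ is symmetric and
\begin{equation}\label{eq: triangle}
H_{r+r'}(F,G)\le H_r(F,Q)+H_{r'}(Q,G)
\end{equation}
for every $Q$. Further, for any $X\sim F$ and $Y\sim G$, replacing $X$ by $Y$ on the event $|X-Y|>r$ gives
\begin{equation}\label{eq: H by coupling}
H_r(F,G)^2\le2P(|X-Y|>r).
\end{equation}
The next result explains why $H_r$ is relevant.

\begin{prop}\label{prop: samples}
Let $(X_1,\dots,X_N)\sim F^{\otimes N}$ and $(Y_1,\dots,Y_N)\sim G^{\otimes N}$ be defined on one probability space. If $P(\max_i|X_i-Y_i|>r)\le\delta\le1/2$, then $H_r(F,G)^2\le4\delta/N$.
\end{prop}

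\begin{proof}
For every $Q$ we have
$$
1-\tfrac12H(F,Q)^2=\int\sqrt{\rd F\,\rd Q}=\inf_h\frac12\left(\int e^{-h}\rd F+\int e^h\rd Q\right),
$$
where $h$ ranges over the bounded continuous functions. The last expression is convex in $h$, and affine and weakly continuous in $Q$. The distributions that are $r$-close to $G$ form a convex and weakly compact set. On this set, the maximum of $\int e^h\rd Q$ is $\int e^{h^*}\rd G$, where $h^*(y)=\max_{|x-y|\le r}h(x)$. By the minimax theorem \cite{Sion},
$$
1-\tfrac12H_r(F,G)^2=\inf_h\frac12\left(\int e^{-h}\rd F+\int e^{h^*}\rd G\right).
$$
With probability at least $1-\delta$, we have $h(X_i)\le h^*(Y_i)$ for all $i$. Thus, by the Cauchy-Schwarz inequality,
$$
1-\delta\le\rE\exp\left\{\frac12\sum_{i=1}^N\left(h^*(Y_i)-h(X_i)\right)\right\}\le\left(\int e^{-h}\rd F\int e^{h^*}\rd G\right)^{N/2}.
$$
It follows that $1-\delta\le(1-\frac12H_r(F,G)^2)^N$, which implies the result.
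\end{proof}

\section{Main Results}

All proofs for this section are given in Section \ref{sec: proofs}. Fix distributions $F$ and $G$ on $\mathbb R$, an integer $n\ge3$, and $\epsilon\in(0,1]$, and set
$$
\Lambda(t)=1-|\varphi_G(t)|+\frac1n.
$$
For $r>0$ consider the conditions
\begin{align}
H_r(F,G)&\le\frac{\epsilon}{\sqrt n},\tag{C1}\label{C1}\\
|\varphi_F(t)-\varphi_G(t)|&\le r|t|\Lambda(t)+\epsilon\sqrt{\frac{\Lambda(t)}{n}}\quad\mbox{for all }|t|\le\frac1r.\tag{C2}\label{C2}
\end{align}
Both become weaker as $r$ increases. Let $r_n^\epsilon(F,G)$ be the infimum of all $r$ for which they both hold. Our main result compares this number, which involves only one step of each walk, with the coupling error.

\begin{thrm}\label{thrm: main}
There is an absolute constant $C$ such that the following hold for all $n\ge3$ and $\epsilon\in(0,1]$.
\begin{enumerate}
\item For any $F$ and $G$,
$$
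\cE_n^{\delta}(F,G)\ge\frac1{32}\,r_n^\epsilon(F,G),\qquad\mbox{where }\delta=(\epsilon/48)^2.
$$
\item For any $F$ and any unimodal $G$,
$$
\cE_n^{\delta}(F,G)\le\frac{\log^5n}{\epsilon}\,r_n^\epsilon(F,G),\qquad\mbox{where }\delta=C\epsilon.
$$
\end{enumerate}
\end{thrm}

\begin{remark}
We do not claim that the fifth power is optimal, but some logarithmic factor is needed. Let $F$ be uniform on $\{-1,1\}$ and let $G$ be uniform on $[-\sqrt3,\sqrt3]$. Then $r_n^\epsilon(F,G)$ is bounded in $n$. On the other hand, with probability tending to one, the second walk has a run of $c\log n$ steps that all exceed $3/2$, and so the coupling error is at least of order $\log n$. This is the classical Erd\H{o}s-R\'enyi obstruction, see \cite{KMT}.
\end{remark}

Our first application is to steps with a finite variance. Neither step needs to have any higher moment.

\begin{cor}\label{cor: KMT}
Let $X\sim F$ and $Y\sim G$ be defined on one probability space, with the same mean and the same variance in $(0,\infty)$. Assume that $G$ is unimodal and fix $\delta>0$. If $\rE|X-Y|^p<\infty$ for some $p\ge2$, then $\cE_n^\delta(F,G)=O(n^{1/p}\log^5n)$. If $\rE e^{c|X-Y|}<\infty$ for some $c>0$, then $\cE_n^\delta(F,G)=O(\log^6n)$.
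\end{cor}

We now turn to tempered heavy tails. Theorem \ref{thrm: main} applies with $F=\mu_\ell$ and any PTS distribution $G$, whatever $\mu$ may be. To turn it into an explicit rate we need more than regular variation. For the rest of this section, $\mu$ is a distribution on $\mathbb R_+$ such that, for some $\eta>0$,
\begin{equation}\label{eq: tail}
\bar\mu(x)=\frac\eta\alpha x^{-\alpha}+O(x^{-1-\alpha})\quad\mbox{as }x\to\infty.
\end{equation}
The Pareto, zeta, and Sibuya distributions are examples. Set
$$
b=\int_0^\infty\left(\bar\mu(x)-\frac\eta\alpha x^{-\alpha}\right)\rd x\qquad\mbox{and}\qquad\beta=\frac{1-\alpha}{3\alpha},
$$
and fix $\delta\in(0,48^{-2}]$. The constants below depend on $\mu$, $q$, and $\delta$, but not on $n$ or $\ell$.

\begin{thrm}\label{thrm: general q}
Let $q$ be a tempering function that is Lipschitz on a neighborhood of $0$, and let $G=PTS_\alpha(q_\ell,\eta,b)$. There are $c,C>0$ such that, whenever $C\le n\le c\ell^{2\alpha}$,
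$$
cn^\beta\le\cE_n^\delta(\mu_\ell,G)\le Cn^\beta\log^5n.
$$
\end{thrm}

In general the range of $n$ cannot be extended, even if we allow an arbitrary L\'evy process.

\begin{prop}\label{prop: truncation}
Let $q=1_{[0,1)}$. There is a $C>0$ such that, for $\ell\ge C$, $n\ge C\ell^{2\alpha}$, and every infinitely divisible distribution $G$, we have $\cE_n^\delta(\mu_\ell,G)\ge\ell/40$.
\end{prop}

Under exponential tempering there is no such breakdown. In this case we also treat the discrete model, for which no thinning is needed.

\begin{thrm}\label{thrm: Tweedie}
Let $q(x)=e^{-x}$. Let $G$ be either $PTS_\alpha(q_{\ell'},\eta',b)$ or $DTS_\alpha(q_{\ell'},\eta',b)$, where $\ell'$ and $\eta'$ are chosen so that $G$ and $\mu_\ell$ have the same mean and variance. There are $c,C>0$ such that this choice exists and is unique for $\ell\ge C$, and, for all $n,\ell\ge C$,
$$
c\left(n\wedge\ell^{3\alpha}\right)^\beta\le\cE_n^\delta(\mu_\ell,G)\le C\left(n\wedge\ell^{3\alpha}\right)^\beta\log^6n.
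$$
\end{thrm}

\begin{remark}\label{remark: tuning}
If $\alpha\ne1/2$, the lower bounds in Theorems \ref{thrm: general q} and \ref{thrm: Tweedie} remain valid when the last two parameters of $G$ are replaced by arbitrary values, which may depend on $n$ and $\ell$. This is shown in the proof.
\end{remark}

\begin{remark}
The time $\ell^\alpha$ is the natural scale of \cite{GS} and \cite{Grabchak}, at which the sums pass from stable to Gaussian behavior. At that time the sums are of size $\ell$, while the pathwise error is, ignoring logarithms, only $\ell^{(1-\alpha)/3}$. The growth of the error does not change there. Under truncation it changes at time $\ell^{2\alpha}$, when the error jumps from $\ell^{2(1-\alpha)/3}$ to at least order $\ell$, because a L\'evy process begins to make two large jumps in one unit of time. Under exponential tempering it changes at time $\ell^{3\alpha}$, after which the error stays at $\ell^{1-\alpha}$. Thus, even far into the Gaussian regime, the Tweedie process follows the sums with an error that is smaller than their individual large steps by a factor of about $\ell^\alpha$.
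\end{remark}

\section{Proofs}\label{sec: proofs}

Until the proof of Theorem \ref{thrm: main} is complete, all constants are absolute.

\begin{proof}[Proof of Part 1 of Theorem \ref{thrm: main}]
Let $u>\cE_n^\delta(F,G)$ and $r=32u$. We must verify \eqref{C1} and \eqref{C2}. For $m\le n$, apply Proposition \ref{prop: samples} to the increments of the two walks over $\lfloor n/m\rfloor$ consecutive blocks of length $m$. This gives $H_{2u}(F^{*m},G^{*m})^2\le8\delta m/n$. The case $m=1$ implies \eqref{C1}, and for general $m$ we get
\begin{equation}\label{eq: powers}
|\varphi_F(t)^m-\varphi_G(t)^m|\le2u|t|+6\sqrt{\delta m/n}.
\end{equation}
Fix $|t|\le1/r$. If $\Lambda(t)>1/2$, then \eqref{C2} follows from \eqref{eq: powers} with $m=1$. Otherwise, let $M=\lfloor1/(2\Lambda(t))\rfloor$, so that $1/(4\Lambda(t))\le M\le n$, and let $z=\varphi_F(t)/\varphi_G(t)$. For $m\le M$ we have $|\varphi_G(t)|^m\ge1/2$, and hence
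$$
|z^m-1|\le4u|t|+12\sqrt{\delta M/n}\le1/2.
$$
Therefore $|1+z+\cdots+z^{M-1}|\ge M/2$, and
$$
|\varphi_F(t)-\varphi_G(t)|\le|z-1|\le\frac2M|z^M-1|\le32u|t|\Lambda(t)+48\sqrt{\delta\Lambda(t)/n},
$$
which is \eqref{C2}.
\end{proof}

Part 2 requires three lemmas. Assume that $G$ is unimodal and that \eqref{C1} and \eqref{C2} hold for some $r$. After applying the same affine map to $F$ and $G$, we may assume that $r=1$ and that $G$ has mode $0$. For $Y\sim G$ define
$$
\lambda(s)=\rE\left[1\wedge(Y/s)^2\right],\qquad s\ge1.
$$
This function is continuous and decreases to zero, $s^2\lambda(s)$ is nondecreasing, and $P(|Y|>s)\le\lambda(s)$. We write $L=\log n$. We will also use the function
\begin{equation}\label{eq: Taylor}
e_3(x)=e^{ix}-1-ix+x^2/2,\qquad\mbox{which satisfies }|e_3'(x)|\le x^2\wedge2|x|.
\end{equation}
The first lemma converts our conditions into bounds on truncated moments.

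\begin{lemma}\label{lemma: moments}
There are random variables $X\sim F'$ and $Y\sim G$ such that $H(F,F')\le2\epsilon/\sqrt n$, the difference $D=X-Y$ satisfies $|D|\le1$, and
\begin{equation}\label{eq: D}
\rE D^2+|\rE D|\le C\left(\lambda(1)+1/n\right).
\end{equation}
Further, for every $s\ge1$ with $n\lambda(s)\ge1\vee\epsilon^2s^2$,
\begin{equation}\label{eq: truncated}
\big|\rE[D;|Y|\le s]\big|\le C\lambda(s),\qquad\big|\rE[X^2-Y^2;|Y|\le s]\big|\le Cs\lambda(s).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{C1} we can choose $X$ and $Y$ with $|D|\le1$ and $H(F,F')\le2\epsilon/\sqrt n$. Let $s\ge1$, $t=1/s$, and $\lambda^*=\lambda(s)+1/n$. Since $\rE[1-\cos tY]\le2\lambda(s)$, we have $\Lambda(t)\le2\lambda^*$, and then \eqref{C2} gives $\int|e^{itx}-1|^2F(\rd x)\le C\lambda^*$. Integrating $e^{itx}-1$ against
$$
\rd F'-\rd F=(\sqrt{\rd F'}-\sqrt{\rd F})^2+2\sqrt{\rd F}(\sqrt{\rd F'}-\sqrt{\rd F})
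$$
shows that $|\varphi_{F'}(t)-\varphi_F(t)|\le C\epsilon\sqrt{\lambda^*/n}$. Hence
\begin{equation}\label{eq: cf of F'}
|\varphi_{F'}(1/s)-\varphi_G(1/s)|\le C\left(\lambda^*/s+\epsilon\sqrt{\lambda^*/n}\right).
\end{equation}
Taking $s=1$ gives $\rE[1-\cos X]\le C(\lambda(1)+1/n)$. On the event $|Y|\le1$ we have $D^2\le C(1-\cos X)+2Y^2$, and the bound on $\rE D^2$ follows. Next, by \eqref{eq: Taylor},
$$
\left|\varphi_{F'}(1/s)-\varphi_G(1/s)-\rE\left[\frac{iD}s-\frac{X^2-Y^2}{2s^2};|Y|\le s\right]\right|\le C\left(\frac{\lambda(s)}s+\frac{\rE D^2}{s^3}\right).
$$
The imaginary part at $s=1$ gives the bound on $\rE D$. If $n\lambda(s)\ge1\vee\epsilon^2s^2$, then the right side of \eqref{eq: cf of F'} is at most $C\lambda(s)/s$, and $\rE D^2\le C\lambda(1)\le Cs^2\lambda(s)$. Taking imaginary and real parts now gives \eqref{eq: truncated}.
\end{proof}

For the next two lemmas assume that $\lambda(1)>1/n$. Let $s_*>1$ solve $n\lambda(s)=1\vee\epsilon^2s^2$, so that \eqref{eq: truncated} holds for $1\le s\le s_*$. Let $J$ be the largest integer with $2^{J-1}\lambda(s_*)\le\lambda(1)$, and choose $1\le s_1<\cdots<s_J=s_*$ such that
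$$
\lambda_j:=\lambda(s_j)=2^{J-j}\lambda(s_*).
$$
Then $2^{J-1}\le n$ and $\lambda_1>\lambda(1)/2$.

We will compare both $F'$ and $G$ with a third distribution. Let $U$ be independent of $(X,Y)$ and uniform on $I=[(1-\sqrt3)/2,(1+\sqrt3)/2]$. This interval contains $[0,1]$, and $\rE U=\rE U^2=1/2$. Set $Z=Y+UD$, and let $R$ be the average of the distributions of $Y$ and $Z$. We call a random variable $\Gamma$ \emph{$j$-small} if
$$
|\Gamma|\le C,\qquad|\rE\Gamma|\le C\lambda_j,\qquad\rE\Gamma^2\le C\lambda_j.
$$
A function on $\mathbb R$ is $j$-small if it is so as a random variable under $R$.

\begin{lemma}\label{lemma: coefficients}
Let $Q$ be $F'$ or $G$. There are bounded Borel functions $v$, $v_j$, and $w_j$, for $1\le j\le J$, such that, for every bounded $\phi$ with a bounded continuous derivative,
\begin{equation}\label{eq: parts}
\int\phi\,\rd(Q-R)=\int v\phi'\,\rd R,\qquad\int v_j\phi\,\rd R=\int w_j\phi'\,\rd R.
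\end{equation}
Moreover, $|v|\le C$, the function $v-v_J$ is $J$-small, and, with $v_0=0$, the functions $v_j-v_{j-1}$ and $w_j/s_j$ are $j$-small.
\end{lemma}

\begin{proof}
If $\Gamma$ is a bounded random variable, then each of the signed measures $\rE[\Gamma;Z\in\cdot]$ and $\rE[\Gamma;Y\in\cdot]$ has a density $h$ with respect to $R$, and
\begin{equation}\label{eq: density}
|h|\le2\sup|\Gamma|,\qquad\int h\,\rd R=\rE\Gamma,\qquad\int h^2\rd R\le2\rE\Gamma^2.
\end{equation}

Let $\pi$ be the unit mass at $1$ if $Q=F'$, or at $0$ if $Q=G$, minus the average of the unit mass at $0$ and the distribution of $U$. This signed measure lives on $I$, has total mass zero, and its first and second moments have a common value $\pi_1\in\{3/4,-1/4\}$. Set $\Delta=\sqrt3\,\pi((U,\infty))D$, so that $|\Delta|\le2|D|$. Integration by parts gives
$$
\int\phi(Y+yD)\pi(\rd y)=\rE[\Delta\phi'(Z)\mid X,Y].
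$$
Thus the first identity in \eqref{eq: parts} holds with $v$ the density of $\rE[\Delta;Z\in\cdot]$. Taking $\phi(x)=x$ and $\phi(x)=x^2/2$ gives
\begin{equation}\label{eq: Delta}
\rE[\Delta\mid X,Y]=\pi_1D,\qquad\rE[\Delta Z\mid X,Y]=\pi_1(X^2-Y^2)/2.
\end{equation}

Let $\kappa_j$ be the conditional mean of $\Delta$ given $|Y|\le s_j$. Then $|\kappa_j|\le C\lambda_j$. This follows from \eqref{eq: truncated} and \eqref{eq: Delta} when $\lambda_j\le1/2$, and from $|\Delta|\le2$ otherwise. Let $\Delta_j=(\Delta-\kappa_j)1_{[|Y|\le s_j]}$, which has mean zero, and let $v_j$ be the density of $\rE[\Delta_j;Z\in\cdot]$. We have $\rE\Delta_1^2\le4\rE D^2\le C\lambda_1$, and
$$
|\Delta_j-\Delta_{j-1}|\le C\left(1_{[|Y|>s_{j-1}]}+\lambda_j\right)\ \ (j\ge2),\qquad|\Delta-\Delta_J|\le C\left(1_{[|Y|>s_J]}+\lambda_J\right).
$$
By \eqref{eq: density}, this proves the claims about $v$ and $v_j$.

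Since $\rE\Delta_j=0$,
$$
\int v_j\phi\,\rd R=\rE\left[\Delta_jD\int_0^U\phi'(Y+yD)\rd y\right]+\rE\left[\Delta_j\int_0^Y\phi'(x)\rd x\right].
$$
In the first term $y$ stays in $I$. By Fubini's theorem, this term equals $\rE[\Gamma_1\phi'(Z)]$ for some $\Gamma_1$ with $|\Gamma_1|\le C|D|$. In particular, $\rE\Gamma_1^2\le C\lambda(1)\le Cs_j^2\lambda_j$. The second term equals $\int K\phi'\rd x$, where $K$ vanishes outside $[-s_j,s_j]$ and, with $g$ the density of $G$ away from zero, $|K(x)|\le C\int_x^{s_j}g(y)\rd y$ for $0<x<s_j$. Since $g$ is nonincreasing on $(0,\infty)$,
$$
|K(x)|\le Cs_jg(x)\qquad\mbox{and}\qquad K(x)^2\le Cg(x)\int_x^{s_j}(y-x)g(y)\rd y.
$$
Symmetric bounds hold for $x<0$. Thus the second term is $\rE[\Gamma_2\phi'(Y)]$, where $\Gamma_2=1_{[Y\ne0]}K(Y)/g(Y)$ satisfies $|\Gamma_2|\le Cs_j$ and
$$
\rE\Gamma_2^2\le C\rE[Y^2;|Y|\le s_j]\le Cs_j^2\lambda_j.
$$
Let $w_j$ be the density of $\rE[\Gamma_1;Z\in\cdot]+\rE[\Gamma_2;Y\in\cdot]$. The second identity in \eqref{eq: parts} holds, and it remains to bound the mean of $w_j$. Both $v_j$ and $w_j$ have bounded support, so we may take $\phi(x)=x$. By \eqref{eq: Delta},
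$$
\int w_j\,\rd R=\rE[\Delta_jZ]=\frac{\pi_1}2\rE[X^2-Y^2;|Y|\le s_j]-\kappa_j\rE[Z;|Y|\le s_j],
$$
and by \eqref{eq: truncated} this is at most $Cs_j\lambda_j$ in absolute value.
\end{proof}

For $x\in\mathbb R^k$ write $\|x\|=\max_{i\le k}|x_1+\cdots+x_i|$. Fix $u>0$. We call $f:\mathbb R^k\to[0,1]$ \emph{admissible} if it is smooth, has bounded derivatives, and satisfies $|f(x)-f(y)|\le\|x-y\|/u$. The next lemma is the main step. In its proof, a perturbation of one coordinate is passed on to the smoothly distributed coordinates in longer and longer blocks. Each transfer sums to zero over a block, so that its effect on the path does not accumulate from one block to the next.

\begin{lemma}\label{lemma: linear}
Let $Q$ be $F'$ or $G$, let $k\le n$, let $f$ be admissible on $\mathbb R^k$, and set
$$
\Theta(f)=\sum_{i=1}^k\int f\,\rd\left(R^{\otimes(i-1)}\otimes(Q-R)\otimes R^{\otimes(k-i)}\right).
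$$
Then $|\Theta(f)|\le C(k\wedge L^4)/u+C\epsilon\sqrt{k/n}$.
\end{lemma}

\begin{proof}
If $\xi=(\xi_i)$ has independent coordinates with distribution $R$, then \eqref{eq: parts} gives $\Theta(f)=\sum_i\rE[v(\xi_i)\partial_if(\xi)]$. Since $|\partial_if|\le1/u$, we have $|\Theta(f)|\le Ck/u$. It remains to prove the bound with $L^4$ in place of $k\wedge L^4$.

\emph{Step 1: labels and blocks.} Let $p$ be the probability density on $(0,1)$ proportional to $\exp\{-1/(x(1-x))\}$. It is bounded, so, by Khintchine's theorem, $R/2$ dominates $c_0$ times the distribution of $\sigma\theta$. Here $c_0>0$ is absolute, $\sigma$ is the Khintchine variable of $G$, and $\theta$ is independent of $\sigma$ with density $p$. We may therefore generate each $\xi_i$ as follows. With probability $1/2$ we call $i$ \emph{active} and draw $\xi_i$ from $R$. With probability $c_0$ we set $\xi_i=\sigma_i\theta_i$, where $(\sigma_i,\theta_i)$ is a copy of $(\sigma,\theta)$. Otherwise we draw $\xi_i$ from the remaining part of $R$. In the first and third cases we put $\sigma_i=0$. By the \emph{labels} we mean the choices among the three cases together with all of the $\sigma_i$. For a function $h$ we write $h^{(i)}=2h(\xi_i)1_{[i\ \mathrm{active}]}$. Thus
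$$
\Theta(f)=\sum_i\rE[v^{(i)}\partial_if].
$$

Let $m_1=\lceil24L/(c_0\lambda_1)\rceil$ and $m_j=2^{j-1}m_1$, so that $24L/c_0\le m_j\lambda_j\le CL$. Append fewer than $m_J$ coordinates, on which $f$ does not depend, to make the number of coordinates a multiple of $m_J$. This number is at most $CnL$. For each $j$, split the coordinates into consecutive blocks of length $m_j$, called the blocks of level $j$. There are at most $4n$ blocks in all. For a block $B$ set $\sigma_B^2=\sum_{i\in B}\sigma_i^2$. Let $\Omega$ be the event that $\sigma_B^2\ge Ls_j^2$ for every $j$ and every block $B$ of level $j$. It depends only on the labels. Since $\rE[1\wedge(\sigma_i/s_j)^2]\ge c_0\lambda_j$, Chernoff's bound gives $P(\Omega^c)\le4n\cdot n^{-3}$. Hence $\Omega^c$ contributes at most $C/u$ to $\Theta(f)$. We write $\rE'[\,\cdot\,]=\rE[\,\cdot\,;\Omega]$.

\emph{Step 2: two maximal bounds.} If $h$ is $j$-small, then a sum of at most $m_j$ consecutive terms $h^{(i)}$ has bounded independent summands, and its mean and variance are at most $CL$ in absolute value. There are at most $Cn^4$ such sums, so Bernstein's inequality and a union bound give
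\begin{equation}\label{eq: Bernstein}
\rE\max_{0\le i_2-i_1<m_j}\left|\sum_{i=i_1}^{i_2}h^{(i)}\right|^2\le CL^2.
\end{equation}

Now fix labels in $\Omega$. Let $a_B$ be the probability vector with coordinates $1_{[i\in B]}\sigma_i^2/\sigma_B^2$, and let $\partial_B$ be the derivative in the direction $a_B$. It does not involve the active coordinates. Let $\psi=-p'/p$, and define
$$
\zeta_B=\sigma_B^{-2}\sum_{i\in B}\sigma_i\psi(\theta_i),\qquad\tilde\zeta_B=\zeta_B^2-\sigma_B^{-4}\sum_{i\in B}\sigma_i^2\psi'(\theta_i),
$$
where terms with $\sigma_i=0$ are omitted. Conditionally on the labels and the active coordinates, integration by parts in the $\theta_i$ gives
\begin{equation}\label{eq: score}
\rE[\partial_B\Phi(\xi)]=\rE[\zeta_B\Phi(\xi)],\qquad\rE[\partial_B^2\Phi(\xi)]=\rE[\tilde\zeta_B\Phi(\xi)]
\end{equation}
for every bounded smooth $\Phi$ with bounded derivatives. Under this conditioning, $\zeta_B$ and $\tilde\zeta_B$ are centered, with second moments at most $C\sigma_B^{-2}$ and $C\sigma_B^{-4}$ respectively. The variable $\psi(\theta)=(2\theta-1)/(\theta(1-\theta))^2$ is symmetric, and $(\rE|\psi(\theta)|^d)^{1/d}\le Cd^2$ for $d\ge2$. By the inequalities of Khintchine and Minkowski, $(\rE|\sigma_B\zeta_B|^d)^{1/d}\le Cd^{5/2}$. Taking $d=2L$ and using the definition of $\Omega$ gives
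\begin{equation}\label{eq: max score}
\rE'\max_{B\ \mathrm{of\ level\ at\ least}\ j}|s_j\zeta_B|^2\le CL^4.
\end{equation}

\emph{Step 3: telescoping.} Fix $i$ and suppress the superscript $(i)$. Write $A_j=\partial_B$ and $\zeta_j=\zeta_B$, where $B$ is the block of level $j$ that contains $i$. Given the labels, $\partial_i$ and the $A_j$ have constant coefficients, and so they commute. Let $\dot v_j=v_j-v_{j-1}$ and $\dot w_j=w_j-w_{j-1}$, where $w_0=0$. Applying \eqref{eq: parts} in the $i$th coordinate and then \eqref{eq: score} gives
$$
\rE'[\dot v_jA_jf]=\rE'[\dot w_j\partial_iA_jf]=\rE'[\dot w_j\zeta_j(\partial_i-A_j)f]+\rE'[\dot w_jA_j^2f].
$$
Summation by parts gives
$$
\sum_{j=1}^J\dot w_jA_j^2=\sum_{j=1}^{J-1}w_j(A_j+A_{j+1})(A_j-A_{j+1})+w_JA_J^2.
$$
We write $v=(v-v_J)+\sum_j\dot v_j$, combine the last two displays, and use \eqref{eq: score} again to obtain
\begin{align}
\rE'[v\partial_if]={}&\sum_{j=1}^J\rE'[(\dot v_j+\dot w_j\zeta_j)(\partial_i-A_j)f]+\rE'[(v-v_J)(\partial_i-A_J)f]\nonumber\\
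&+\sum_{j=1}^{J-1}\rE'[w_j(\zeta_j+\zeta_{j+1})(A_j-A_{j+1})f]\label{eq: telescope}\\
&+\rE'[(v-v_J)A_Jf+w_JA_J^2f].\nonumber
\end{align}

Now sum over $i$. Each of the $2J$ terms on the first two lines of \eqref{eq: telescope} becomes $\rE'[V\cdot\nabla f]$ for a random vector $V$, and is thus at most $\rE'\|V\|/u$ in absolute value. For a term of the first sum, with $\mathbf e_i$ the $i$th unit vector,
$$
V=\sum_{B\ \mathrm{of\ level}\ j}\ \sum_{i\in B}\left(\dot v_j^{(i)}+\dot w_j^{(i)}\zeta_B\right)(\mathbf e_i-a_B).
$$
The coordinates of $V$ sum to zero over each block $B$ of level $j$. Hence $\|V\|$ is at most twice the largest absolute value of a sum of the coefficients $\dot v_j^{(i)}+\dot w_j^{(i)}\zeta_B$ over an initial segment of one such block. Both $\dot v_j$ and $\dot w_j/s_j$ are $j$-small, so \eqref{eq: Bernstein}, \eqref{eq: max score}, and the Cauchy-Schwarz inequality give $\rE'\|V\|\le CL^3$. The term with $v-v_J$ on the first line is bounded in the same way. For a term on the second line,
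$$
V=\sum_{B\ \mathrm{of\ level}\ j}\left(\sum_{i\in B}w_j^{(i)}\right)(\zeta_B+\zeta_{B^+})(a_B-a_{B^+}),
$$
where $B^+$ is the block of level $j+1$ that contains $B$. Each $a_B-a_{B^+}$ is supported on $B^+$, sums to zero, and has norm at most one. Thus, again, $\rE'\|V\|\le CL^3$. Since $J\le CL$, the first two lines contribute at most $CL^4/u$.

\emph{Step 4: the top level.} The last line of \eqref{eq: telescope} contributes the sum, over the blocks $B$ of level $J$, of
$$
\rE'[\rho_B\partial_Bf+\tau_B\partial_B^2f],\qquad\mbox{where }\rho_B=\sum_{i\in B}(v-v_J)^{(i)}\mbox{ and }\tau_B=\sum_{i\in B}w_J^{(i)}.
$$
By \eqref{eq: Bernstein}, $\rE\rho_B^2\le CL^2$ and $\rE\tau_B^2\le CL^2s_J^2$. For the last block we write the term as $\rE'[(\rho_B+\tau_B\zeta_B)\partial_Bf]$, which is at most $CL^3/u$ in absolute value. If $n\lambda_J=1$, then $m_J>n$, and there is no other block. Otherwise $n\lambda_J=\epsilon^2s_J^2$. There are at most $k/m_J$ other blocks, and by \eqref{eq: score} they contribute
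$$
\rE'\left[f\sum_B(\rho_B\zeta_B+\tau_B\tilde\zeta_B)\right].
$$
Given the labels and the active coordinates, the summands are independent and centered. Since $\sigma_B^2\ge Ls_J^2$ on $\Omega$, each has second moment at most $CL/s_J^2$ under $\rE'$. As $0\le f\le1$, this contribution is, in absolute value, at most
$$
C\sqrt{\frac{kL}{m_Js_J^2}}\le C\frac{\sqrt{k\lambda_J}}{s_J}=C\epsilon\sqrt{k/n}.
$$
This completes the proof.
\end{proof}

\begin{proof}[Proof of Part 2 of Theorem \ref{thrm: main}]
We keep the normalization $r=1$ and set $u=L^5/\epsilon$. By Lemma \ref{lemma: moments}, the first $n$ steps of walks with step distributions $F$ and $F'$ can be made to coincide with probability at least $1-2\epsilon$. Thus it suffices to show that $\cE_n^{C\epsilon}(F',G)\le u$.

If $\lambda(1)\le1/n$, we use independent copies of $(X,Y)$ as the steps. By \eqref{eq: D} and Doob's inequality, the expected maximal distance between the walks is at most $n|\rE D|+2\sqrt{n\rE D^2}\le C$, and Markov's inequality gives the result.

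Now assume that $\lambda(1)>1/n$. Let $f$ be admissible on $\mathbb R^n$, let $Q$ be $F'$ or $G$, and let $Q_t=(1-t)Q+tR$. Differentiating and then expanding the product measures gives
$$
\frac{\rd}{\rd t}\int f\,\rd Q_t^{\otimes n}=-\frac1t\sum_{M\subset\{1,\dots,n\}}t^{|M|}(1-t)^{n-|M|}\int\Theta(f_{M,y})\,Q^{\otimes(n-|M|)}(\rd y).
$$
Here $f_{M,y}$ is obtained from $f$ by fixing the coordinates outside of $M$ at the values $y$, and it is admissible on $\mathbb R^{|M|}$. By Lemma \ref{lemma: linear} and Jensen's inequality,
$$
\left|\int f\,\rd Q^{\otimes n}-\int f\,\rd R^{\otimes n}\right|\le C\int_0^1\left(\frac{(nt)\wedge L^4}u+\epsilon\sqrt t\right)\frac{\rd t}t\le C\left(\frac{L^5}u+\epsilon\right).
$$
Using both choices of $Q$ gives $|\int f\,\rd F'^{\otimes n}-\int f\,\rd G^{\otimes n}|\le C\epsilon$. By adding a constant and mollifying, this extends to every $f$ that is $1$-Lipschitz for the metric $1\wedge(\|x-y\|/u)$. The Kantorovich-Rubinstein theorem now provides a coupling of the two walks with
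$$
\rE\left[1\wedge\left(u^{-1}\max_{k\le n}|S_k-T_k|\right)\right]\le C\epsilon,
$$
and the result follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor: KMT}]
Here constants may depend on the distribution of $(X,Y)$. Let $D=X-Y$. Take $r=n^{1/p}$ in the first case, and a large multiple of $\log n$ in the second. In both cases $\rE[D^2;|D|>r]=o(r^2/n)$. Thus $P(|D|>r)=o(1/n)$, and \eqref{eq: H by coupling} gives \eqref{C1} for any fixed $\epsilon$ and all large $n$. Since two moments agree, $\varphi_F(t)-\varphi_G(t)=\rE[e_3(tX)-e_3(tY)]$. By \eqref{eq: Taylor} and the Cauchy-Schwarz inequality, for $|t|\le1/r$ this is bounded in absolute value by
$$
r|t|^3\rE(|X|+|Y|)^2+2t^2\rE\big[|D|(|X|+|Y|);|D|>r\big]\le Cr|t|^3+o(|t|/\sqrt n).
$$
As $\Lambda(t)\ge ct^2$ near zero, \eqref{C2} holds with $Cr$ in place of $r$. Now apply Theorem \ref{thrm: main}.
\end{proof}

From here on, constants may depend on $\mu$ and $q$, and $\ell$ is assumed to be large. Set $\gamma=\eta\Gamma(1-\alpha)/\alpha$ and $\rho(x)=\bar\mu(x)-(\eta/\alpha)x^{-\alpha}$. Then $|\rho(x)|\le C(x^{-\alpha}\wedge x^{-1-\alpha})$, and so
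\begin{equation}\label{eq: rho}
\int_0^\infty(1\wedge yx)|\rho(x)|\rd x\le Cy^\alpha,\qquad y>0.
\end{equation}
Let $\nu$ be the Pareto distribution with $\bar\nu(x)=1\wedge(\eta/\alpha)x^{-\alpha}$, let $\nu_\ell$ be its tempered version, and let $p_\ell$ be the density of $\nu_\ell$. By \eqref{eq: close} and \eqref{eq: tail}, $\mu$ and $\nu$ are $C$-close. We will use the fact that the stable distribution $PTS_\alpha(1,\eta,0)$ has a bounded density $g_\eta$ with
\begin{equation}\label{eq: stable}
g_\eta(x)=\eta x^{-1-\alpha}+O(x^{-1-2\alpha}),\qquad x>0,
\end{equation}
uniformly for $\eta$ in compact subsets of $(0,\infty)$, see Section XVII.6 of \cite{Feller}. The following lemma will be used to verify \eqref{C1}.

\begin{lemma}\label{lemma: splice}
Let $Q_1$ and $Q_2$ be distributions on $\mathbb R_+$ with densities $f_1$ and $f_2$ on $[x_0,\infty)$. Assume that $c\le x^{1+\alpha}f_i(x)\le C$ for $i=1,2$ and that $|\bar Q_1(x)-\bar Q_2(x)|\le Cx^{-2\alpha}$, whenever $x_0\le x\le3s$. There is a $C'$, depending only on $\alpha$, $c$, $C$, and $x_0$, such that, if $s\ge C'$ and $r=C's^{1-\alpha}$, then
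$$
H_r(Q_1,Q_2)^2\le C's^{-3\alpha}+\int_{2s}^\infty\left(\sqrt{f_1}-\sqrt{f_2}\right)^2\rd x.
$$
\end{lemma}

\begin{proof}
Let $Q$ equal $Q_1$ on $[0,s]$, $(1+y)Q_1$ on $(s,2s]$, and $Q_2$ on $(2s,\infty)$, where $y=O(s^{-\alpha})$ makes the total mass one. Then $H(Q_1,Q)^2$ satisfies the stated bound. The difference $\bar Q(x)-\bar Q_2(x)$ is $O(x^{-2\alpha})$ on $[x_0,2s]$ and vanishes for larger $x$. If $C_1$ is a large constant, then, for $x\le2s$ exceeding another constant, this difference is smaller in absolute value than the $Q_2$-measure of each of the intervals $(x-C_1x^{1-\alpha},x]$ and $(x,x+C_1x^{1-\alpha}]$. By \eqref{eq: close}, $Q$ and $Q_2$ are $r$-close.
\end{proof}

In the next two proofs, $\epsilon$ is a small constant determined by $\delta$ through Theorem \ref{thrm: main}, and $s=Kn^{1/(3\alpha)}$. The constant $K$ is chosen last, so large that all terms of the form $Cs^{-3\alpha}$ below are much smaller than $\epsilon^2/n$.

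\begin{proof}[Proof of the upper bound in Theorem \ref{thrm: general q}]
We verify \eqref{C1} and \eqref{C2} with $r=Cs^{1-\alpha}$. By choosing $c$ in the theorem small, we may assume that $\ell^{-2\alpha}$ is also much smaller than $\epsilon^2/n$. Fix $c_1>0$ such that $q$ is Lipschitz and at least $1/2$ on $[0,2c_1]$, and put $a=c_1\ell$. Since $s\le K\ell^{2/3}$, we may assume that $3s\le a$. The normalizing constants of $\mu_\ell$ and $\nu_\ell$ are $1+O(\ell^{-\alpha})$.

We start with \eqref{C2}. Write $\varphi_G(t)=e^{ibt-\Psi(t)}$. We have $|\Psi(t)|\le C|t|^\alpha$ and $\Psi(t)=\gamma(-it)^\alpha+O(\ell^{-\alpha})$. Also, $\Lambda(t)\ge c|t|^\alpha$ for $1/\ell\le|t|\le1$. Integration by parts and \eqref{eq: rho} give
\begin{align*}
\int(e^{itx}-1)q_\ell(x)\mu(\rd x)+\Psi(t)&=it\int_0^\infty e^{itx}q_\ell(x)\rho(x)\rd x+\int_{(0,\infty)}(e^{itx}-1)\rho(x-)\,\rd q_\ell(x)\\
&=ibt+O\left(|t|(|t|+1/\ell)^\alpha\right),
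\end{align*}
where we used $x|\rho(x)|\le Cx^{-\alpha}$ and $\int x^{-\alpha}|\rd q_\ell(x)|\le C\ell^{-\alpha}$. Normalizing and expanding the logarithm gives, for small $|t|$,
\begin{equation}\label{eq: expansion}
\log\varphi_{\mu_\ell}(t)-\log\varphi_G(t)=-\tfrac12\Psi(t)^2+O\left(\ell^{-\alpha}|t|^\alpha+|t|^{1+\alpha}+|t|^{3\alpha}\right).
\end{equation}
Thus $|\varphi_{\mu_\ell}(t)-\varphi_G(t)|\le C(|t|\vee\ell^{-1})^{2\alpha}$. This is at most $Cs^{1-\alpha}|t|\Lambda(t)$ when $|t|\ge1/s$, at most $Cs^{-3\alpha/2}\sqrt{\Lambda(t)}$ when $1/\ell\le|t|\le1/s$, and at most $\epsilon/n$ when $|t|\le1/\ell$. Hence \eqref{C2} holds.

For \eqref{C1}, we first compare $\mu_\ell$ with $\nu_\ell$. Let $X\sim\mu$ and $X'\sim\nu$ satisfy $|X-X'|\le C_2$. Reweighting their joint distribution by $q_\ell(X)$ and by $q_\ell(X')$, and normalizing, shows that
\begin{align*}
H_{C_2}(\mu_\ell,\nu_\ell)^2&\le C\,\rE\left(\sqrt{q_\ell(X)}-\sqrt{q_\ell(X')}\right)^2\\
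&\le C\ell^{-2}+Ca^{-1-\alpha}\int_a^\infty\left[q_\ell(x-C_2)-q_\ell(x+C_2)\right]\rd x\le C\ell^{-1-\alpha}.
\end{align*}

Next, let $Y$ have the distribution $G_0=PTS_\alpha(q_\ell,\eta,0)$, which is $|b|$-close to $G$. Adding to $Y$ an independent compound Poisson variable with rate $O(\ell^{-\alpha})$ produces the stable distribution. Hence $G_0$ has a density $g$ with $g(x)\le Cg_\eta(x)\le Cx^{-1-\alpha}$, and $\rE[1\wedge(Y/x)]\le Cx^{-\alpha}$. Let $h(x)=\eta q_\ell(x)x^{-\alpha}$ for $x>0$ and $h(x)=0$ otherwise. Differentiating the Laplace transform of $G_0$ shows that we may take $xg(x)=\rE h(x-Y)$. For $x\le a$ and $0\le y\le x/2$ we have $|h(x-y)-h(x)|\le Cyx^{-1-\alpha}$. Therefore, for $x\le a$,
$$
|xg(x)-h(x)|\le Cx^{-\alpha}\rE[1\wedge(Y/x)]+Cx^{-1-\alpha}\int_0^{x/2}h(y)\rd y\le Cx^{-2\alpha}.
$$
For larger $x$ we use the bound
$$
\int_a^\infty|h(x-y)-h(x)|\frac{\rd x}x\le Ca^{-\alpha}\left(1\wedge\frac ya\right),\qquad y>0.
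$$
When $y\le a/2$ it holds because, by monotonicity, the left side is at most $a^{-1}\int_{a-y}^ah(x)\rd x$. When $y>a/2$ it follows from $h(x)\le\eta x^{-\alpha}$. Since $p_\ell(x)=(1+O(\ell^{-\alpha}))h(x)/x$ for $x\ge x_0$, where $x_0$ is a large constant, we conclude that
$$
|g(x)-p_\ell(x)|\le Cx^{-1-2\alpha}\ \mbox{ on }[x_0,a],\qquad\int_a^\infty|g-p_\ell|\,\rd x\le C\ell^{-2\alpha}.
$$
Lemma \ref{lemma: splice} applies to $\nu_\ell$ and $G_0$. Together with \eqref{eq: triangle}, it gives $H_r(\mu_\ell,G)^2\le C(s^{-3\alpha}+\ell^{-2\alpha})$, which implies \eqref{C1}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thrm: Tweedie}]
Let $\Phi(z)=\gamma z^\alpha+bz$. For small $z$ with a positive real part, \eqref{eq: rho} gives $\int(1-e^{-zx})\mu(\rd x)=\Phi(z)+O(|z|^{1+\alpha})$. Put $\tau=|t|+1/\ell$ and $z=1/\ell-it$. For small real $t$, and also for complex $t$ with $|t|\le1/(2\ell)$, it follows that
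\begin{equation}\label{eq: cf mu}
\log\varphi_{\mu_\ell}(t)=\Phi(1/\ell)-\Phi(z)+\tfrac12\gamma^2\left(\ell^{-2\alpha}-z^{2\alpha}\right)+O(\tau^{3\alpha}+\tau^{1+\alpha}).
\end{equation}
By Cauchy's estimates, $\mu_\ell$ has mean $b+\alpha\gamma\ell^{1-\alpha}(1+O(\ell^{-\alpha}))$ and variance $\alpha(1-\alpha)\gamma\ell^{2-\alpha}(1+O(\ell^{-\alpha}))$.

With $\gamma'=\eta'\Gamma(1-\alpha)/\alpha$, the PTS distribution has
$$
\log\varphi_G(t)=ibt+\gamma'\left[(1/\ell')^\alpha-(1/\ell'-it)^\alpha\right].
$$
Its mean is $b+\alpha\gamma'(\ell')^{1-\alpha}$ and its variance is $\alpha(1-\alpha)\gamma'(\ell')^{2-\alpha}$. For the DTS distribution, $it$ is replaced by $e^{it}-1$ inside the brackets. This leaves the mean unchanged and adds $\alpha\gamma'(\ell')^{1-\alpha}$ to the variance. In both cases the moment equations have a unique solution, and $\ell'/\ell$ and $\eta'/\eta$ are $1+O(\ell^{-\alpha})$. Consequently, in the same range of $t$,
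\begin{equation}\label{eq: cf G}
\log\varphi_G(t)=\Phi(1/\ell)-\Phi(z)+O(\ell^{-\alpha}\tau^\alpha+\tau^{1+\alpha}).
\end{equation}

For the rest of this proof, $G$ is the fitted PTS distribution, which is unimodal, and $F$ is either $\mu_\ell$ or the fitted DTS distribution. By Theorem \ref{thrm: main} and the triangle inequality for coupling errors, it suffices to verify \eqref{C1} and \eqref{C2} with $r=C(s\wedge\ell)^{1-\alpha}\log n$.

By \eqref{eq: cf mu} and \eqref{eq: cf G}, $\log\varphi_F-\log\varphi_G=O(\tau^{2\alpha})$. This function is analytic for $|t|\le1/(2\ell)$ and has a zero of order at least three at the origin. Write $y=\ell\wedge(1/|t|)$. The Schwarz lemma and the formula for $\varphi_G$ give, for small real $t$,
$$
|\varphi_F(t)-\varphi_G(t)|\le Cy^{3-2\alpha}|t|^3,\qquad\Lambda(t)\ge cy^{2-\alpha}t^2.
$$
If $y\le s$, the first bound is at most $C(s\wedge\ell)^{1-\alpha}|t|\Lambda(t)$. If $y>s$, it is at most $Cs^{-3\alpha/2}\sqrt{\Lambda(t)}$. This proves \eqref{C2}.

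For \eqref{C1} we compare all three distributions with $\nu_\ell$. The hazard rate $p_\ell/\bar\nu_\ell$ is at least $(\alpha/x)\vee(1/\ell)$ on the support of $\nu$. Since $\mu$ and $\nu$ are $C$-close, the normalizing constants of $\mu_\ell$ and $\nu_\ell$ differ by $O(1/\ell)$. Integration by parts then gives, for $x\ge x_0$,
$$
|\bar\mu_\ell(x)-\bar\nu_\ell(x)|\le Ce^{-x/\ell}x^{-1-\alpha}+C\bar\nu_\ell(x)/\ell\le Cp_\ell(x).
$$
By \eqref{eq: close}, $\mu_\ell$ and $\nu_\ell$ are $C$-close.

Now remove the shift $b$ from the two fitted distributions. The PTS distribution has density $\exp\{\gamma'(\ell')^{-\alpha}-x/\ell'\}g_{\eta'}(x)$. Integrating this against $x^ke^{-x}/k!$ and using \eqref{eq: stable} shows that the DTS distribution gives to large $k$ the mass
$$
e^{\gamma'(\ell')^{-\alpha}}\eta'k^{-1-\alpha}(1+1/\ell')^{\alpha-k}\left(1+O(k^{-\alpha})\right).
$$
We spread each such mass uniformly over $[k,k+1)$. Th
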